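# An anchored proximal self-concordant barrier method with high-order rates for monotone variational inequalities under a one-sided Jacobian condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable monotone variational inequality over a closed convex set with an $\eta$-self-concordant barrier. Instead of a Lipschitz Jacobian, we assume a one-sided bound, with known order $s\ge1$ and known constants, on how fast the symmetric part of the Jacobian can decrease. We give an interior-point method built from secant extrapolations and Newton steps. With the other data fixed, it reaches a pointwise residual $\bar\rho$ and a complementarity error $\bar\varepsilon$ after solving $\mathcal O\big(\sqrt{\eta+1}\,\log\frac{\eta+2}{\bar\rho\bar\varepsilon}+\bar\rho^{-2/(3s+2)}\big)$ linear systems. A Lipschitz Jacobian gives $s=1$. A Lipschitz second derivative on the feasible set gives $s=2$, and hence the third-order term $\bar\rho^{-1/4}$, with no logarithmic factor, no second derivatives of the map, and no variational inequality subproblems. For quasi-self-concordant maps the bound is logarithmic in both tolerances. For every $s\ge1$, the exponent $2/(3s+2)$ is optimal among dimension-independent bounds for deterministic methods.

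**Key words.** self-concordant barriers, monotone variational inequality, anchoring, interior-point methods, secant predictor, Newton method, complexity

**AMS subject classifications.** 90C60, 90C51, 90C33, 47H05, 49M15

## 1. Introduction

In what follows, $\mathbf E$ is a real inner product space of finite dimension with norm $\|\cdot\|$, the set $X\subset\mathbf E$ is closed and convex, and $F:X\to\mathbf E$ is monotone. For $x\in X$ and $\varepsilon\ge0$, let
$$N_X^\varepsilon(x):=\{g\in\mathbf E:\langle g,y-x\rangle\le\varepsilon\ \ \forall y\in X\},\qquad N_X:=N_X^0 .$$
The variational inequality (VI) determined by $F$ and $X$ is the inclusion
$$0\in F(x)+N_X(x).\tag{1.1}$$
Given tolerances $\bar\rho,\bar\varepsilon>0$, we seek a triple $(x,v,\varepsilon)$ such that
$$v\in F(x)+N_X^\varepsilon(x),\qquad\|v\|\le\bar\rho,\qquad\varepsilon\le\bar\varepsilon.\tag{1.2}$$
We write $d_0$ for the distance from the starting point to the solution set.

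Many complexity results for Newton-type methods for (1.1) rest on the proximal point method [16] and its hybrid proximal extragradient variant [17]. When $F'$ is $L$-Lipschitz, Monteiro and Svaiter [12] obtained, up to logarithmic factors, the complexity exponents $1$ for (1.2) and $2/3$ for a weaker ergodic criterion. Their method solves a linearized VI at each step. Search-free and higher-order versions appear in [2, 5, 10].

Monteiro, Sicre, and Svaiter [11] showed that linear systems suffice if $X$ has an $\eta$-self-concordant (SC) barrier. For $L\ge1$, their main result [11, Theorem 5.2] attains (1.2) in
$$\mathcal O\left(\frac{Ld_0^2}{\bar\rho}+(\eta+1)^{1/6}\Big(\frac{Ld_0^3}{\bar\varepsilon}\Big)^{2/3}\right)\tag{1.3}$$
Newton steps, plus $\sqrt{\eta+1}$ times logarithmic terms. For the ergodic criterion, the first term of (1.3) becomes $(\eta+1)^{1/6}(Ld_0^2/\bar\rho)^{2/3}$.

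Halpern's anchoring [8] has recently led to better exponents. Following [7], the papers [9, 19, 20] established the optimal oracle exponent $2/(3p-1)$ for maps with a Lipschitz $(p-1)$st derivative, and [20] did so without logarithmic factors. This gives $2/5$ for $p=2$ and $1/4$ for $p=3$. These methods produce (1.2) with $\varepsilon=0$, but each step solves a VI over $X$ for a Taylor model of degree $p-1$.

For $p=3$ and $X=\mathbf E$, Antonakopoulos and Wright [3] need only $\mathcal O(\bar\rho^{-1/4}\log(1/\bar\rho))$ Jacobians and linear systems. They also report a bound with a squared logarithm from the project [18], which applies Newton corrections along a Tikhonov path. Both results concern maps that are monotone on the whole space.

This paper obtains high-order rates in the constrained setting of [11], counting linear systems. Let $S(x)$ be the symmetric part of $F'(x)$. Our only quantitative assumption on $F$ is
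$$S(x+\theta u)\succeq(1-\theta)S(x)-\theta L\|u\|^sI\qquad\forall\theta\in[0,1],\tag{1.4}$$
for displacements $u$ that lie in the Dikin ellipsoid at $x$ and satisfy $M\|u\|<1$. Here $s\ge1$ and $L,M\ge0$ are known. If (1.1) has a solution, Theorem 4.7 shows that (1.2) is attained with
$$\mathcal O\left(\Big(\sqrt{\eta+1}+(Md_0)^{2/3}\Big)\Lambda+s\Big(\frac{Ld_0^{s+1}}{\bar\rho}\Big)^{2/(3s+2)}\right)\tag{1.5}$$
linear systems, where $\Lambda$ is a single logarithm of the data and tolerances. The main cases are the following.

- If $F''$ is Lipschitz on $X$, then $s=2$, $M=0$, and the exponent is $1/4$. This extends [3] to maps that are defined and monotone only on $X$. It also removes the multiplicative logarithm of [3] when $X=\mathbf E$.
- Under the hypotheses of [11], we have $s=1$ and $M=0$. The expression (1.3) is replaced by $(Ld_0^2/\bar\rho)^{2/5}$.
- If $F$ is a monotone affine or quadratic map plus the gradient of $\|Ax-b\|_{s+2}^{s+2}$, then (1.4) holds with that $s$, however large.
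- If $F$ is quasi-self-concordant, then $L=0$ and (1.5) is logarithmic in both tolerances.

Several ingredients come from earlier work. The proximal barrier equation is that of [11], with an anchor term added. The observation that an anchored proximal sequence has small second differences on average, so that extrapolation gives good warm starts, is due to [9, 19, 20]. The use of positive semidefiniteness and third-order smoothness to control the variation of a Hessian or Jacobian comes from [14, 3]. The local Newton theory parallels that of SC monotone operators in [15, Chapter 7], and (1.4) with $L=M=0$ is akin to the compatibility condition used there. Quasi-self-concordance originates in [4], and the quantity $(Md_0)^{2/3}$ appears for convex minimization in [6]. Secant predictors with step control are standard in continuation methods [1].

The main new tool is Proposition 4.4. Under (1.4), Newton's method converges in a local norm that involves both $S(x)$ and the barrier Hessian. Consecutive iterates may be far apart in this norm, so self-concordance does not usefully compare their norms. We compare them, and bound the extrapolation error, by applying monotonicity to earlier and later points of the path.

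The rest of the paper proceeds as follows. Section 2 collects background. Section 3 states the assumptions and develops the local Newton theory. Section 4 presents the method and proves (1.5). Section 5 shows that the exponent $2/(3s+2)$ cannot be lowered.

**1.1. Notation.** Linear and bilinear maps carry operator norms, and $\preceq$ is the semidefinite order. The method uses a small absolute constant $\delta>0$, on which the proofs impose finitely many upper bounds. We do not compute its value. The letter $C$ denotes absolute constants that do not depend on $\delta$, and $a\lesssim b$ means $a\le Cb$. Constants in $\mathcal O(\cdot)$ are absolute once $\delta$ is fixed.

## 2. Technical background

The first subsection below recalls properties of SC barriers. The second shows that the symmetric part of a Jacobian controls the variation of the whole Jacobian.

**2.1. Self-concordant barriers.** Let $h$ be a proper closed convex function that is $C^3$ on its open domain, and put $\|u\|_x:=\langle\nabla^2h(x)u,u\rangle^{1/2}$. The function $h$ is an *$\eta$-SC barrier* for $X=\operatorname{cl}(\operatorname{dom}h)$ if
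$$|h'''(x)[u,u,u]|\le2\|u\|_x^3,\qquad|\langle\nabla h(x),u\rangle|\le\sqrt\eta\,\|u\|_x$$
for all $x\in\operatorname{dom}h$ and $u\in\mathbf E$. The Hessian may be singular. In particular, $h=0$ is a $0$-SC barrier for $\mathbf E$.

**Proposition 2.1.** *Let $h$ be an $\eta$-SC barrier for $X$, let $x\in\operatorname{dom}h$, and put $r:=\|y-x\|_x$.*

(a) *If $r<1$, then $y\in\operatorname{dom}h$ and $\nabla^2h(y)\succeq(1-r)^2\nabla^2h(x)$.*

(b) *If $y\in\operatorname{dom}h$, then $\langle\nabla h(y)-\nabla h(x),y-x\rangle\ge r^2/(1+r)$.*

(c) *$\nabla h(x)\in N_X^\eta(x)$.*

(d) *If $\|u\|_x\le1/4$, then $\nabla h(x)-\nabla^2h(x)u\in N_X^{2(\eta+1)}(x)$.*

*Proof.* For (a)–(c), see [15, Theorem 2.1.1], [13, Theorem 4.1.7], and [15, Proposition 2.3.2]. Proposition 2.7 of [11] with $a=1/4$ gives (d) with the smaller tolerance $\eta+(\sqrt\eta+1/4)/3$. ∎

**2.2. The symmetric part of a Jacobian.** The identity in the next proof is the classical one behind Korn's inequality in elasticity.

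**Lemma 2.2.** *Let $|\cdot|$ be a norm on $\mathbf E$, let $U$ be open and convex, and let $G:U\to\mathbf E$ be $C^1$. Suppose that the symmetric part $P$ of $G'$ satisfies*
$$|\langle(P(y)-P(y'))u,w\rangle|\le\lambda|y-y'|\,|u|\,|w|\qquad\forall y,y'\in U,\ \forall u,w\in\mathbf E.$$
*Then $G'$ satisfies the same inequality with $3\lambda$ in place of $\lambda$.*

*Proof.* If $G$ is $C^2$, the symmetry of $G''$ gives
$$\langle G''[b,u],w\rangle=\langle P'[b]u,w\rangle+\langle P'[u]b,w\rangle-\langle P'[w]b,u\rangle,$$
and the claim follows by integration. In general, apply this to mollifications of $G$. They satisfy the hypothesis on convex sets that exhaust $U$, and their derivatives converge pointwise to $G'$. ∎

## 3. The main problem and preliminary technical results

After stating the assumptions, this section gives classes of maps that satisfy them and then studies Newton's method for an anchored proximal barrier equation. We assume from now on that:

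**(A.1)** $h$ is an $\eta$-SC barrier for $X$.

**(A.2)** $F$ is monotone on $X$ and continuously differentiable on $\operatorname{dom}h$.

**(A.3)** There are $s\ge1$ and $L,M\ge0$ such that (1.4) holds whenever $x\in\operatorname{dom}h$, $\|u\|_x<1$, and $M\|u\|<1$.

**(A.4)** The solution set $X^*$ of (1.1) is nonempty.

By (A.2), $S(x)\succeq0$ on $\operatorname{dom}h$. We fix a starting point $\bar z\in\mathbf E$, called the anchor, and put
$$d_0:=\operatorname{dist}(\bar z,X^*),\qquad q:=1+\frac s2,\qquad\gamma:=\frac2{3s+2}=\frac1{q+s}.$$

**3.1. Maps that satisfy the one-sided condition.**

**Proposition 3.1.** *Assume* (A.1) *and* (A.2). *Each of the following conditions on $\operatorname{dom}h$ implies* (A.3).

(a) *$F'$ is $L$-Lipschitz. Here $s=1$ and $M=0$.*

(b) *$F$ is $C^2$, $s\in[1,2]$, and $\|F''(x)-F''(y)\|\le H\|x-y\|^{s-1}$ for $x\ne y$. Here $L=2H$ and $M=0$.*

(c) *$F$ is $C^2$ and quasi-self-concordant, that is, $|\langle F''(x)[u,w],w\rangle|\le M\|u\|\langle F'(x)w,w\rangle$ for all $u,w$. Here $L=0$ and $s=1$.*

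(d) *$S(x)=\sum_ig_i(x)^sB_i$ is a finite sum, where $B_i\succeq0$ and each $g_i\ge0$ is $\lambda$-Lipschitz. Here $L=(s\lambda)^s\|\sum_iB_i\|$ and $M=0$.*

*Proof.* Case (a) follows from $S(x+\theta u)\succeq S(x)-\theta L\|u\|I$ and $S(x)\succeq0$.

For (b), let $y=x+\theta u$. The operators $S(x)$ and $S(x+u)$ differ from $S(y)-\theta S'(y)[u]$ and $S(y)+(1-\theta)S'(y)[u]$ by at most $H\theta^s\|u\|^s$ and $H\|u\|^s$, respectively. Averaging with weights $1-\theta$ and $\theta$ gives
$$S(y)\succeq(1-\theta)S(x)+\theta S(x+u)-2\theta H\|u\|^sI.$$
Since $x+u\in\operatorname{dom}h$ by Proposition 2.1(a), we have $S(x+u)\succeq0$.

In case (c), Gronwall's inequality gives $S(x+\theta u)\succeq e^{-\theta}S(x)\succeq(1-\theta)S(x)$.

For (d), let $g=g_i(x)$. Convexity of $t\mapsto\max\{t,0\}^s$ and the inequality $ag^{s-1}\le a^s+g^s$ for $a\ge0$ yield
$$g_i(x+\theta u)^s\ge g^s-\theta s\lambda\|u\|g^{s-1}\ge(1-\theta)g^s-\theta(s\lambda\|u\|)^s.$$
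Multiply by $B_i$ and sum over $i$. ∎

Case (b) covers quadratic maps that are monotone on $X$, with $L=0$. When $L=0$, the value of $s$ is immaterial. Case (d) covers the gradient of $\|Ax-b\|_{s+2}^{s+2}$. For a fixed $s$, condition (A.3) is preserved under sums of maps: one adds the constants $L$ and takes the largest $M$.

**3.2. The anchored proximal interior map.** Let $z\in\mathbf E$, and let $\mu,\alpha,\nu>0$ satisfy
$$\nu\ge M^2,\qquad\nu^q\ge\mu L.\tag{3.1}$$
For $x\in\operatorname{dom}h$, define
$$G(x):=\mu F(x)+\nabla h(x)+\alpha(x-\bar z)+\nu(x-z).\tag{3.2}$$
The symmetric part of $G'(x)$ and its norm are
$$P(x):=\mu S(x)+\nabla^2h(x)+(\alpha+\nu)I,\qquad|u|_x:=\langle P(x)u,u\rangle^{1/2}.$$
The dual norm is denoted by $|\cdot|_x^*$.

**Lemma 3.2.** *Let $x\in\operatorname{dom}h$ and $r:=|u|_x<1/8$. Then $x+u\in\operatorname{dom}h$, and the following hold.*

(a) *We have $(1-2r)|\cdot|_x\le|\cdot|_{x+u}\le(1-2r)^{-1}|\cdot|_x$ and*
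$$\mu\|S(x+u)\|+\nu\le(1-2r)^{-1}(\mu\|S(x)\|+\nu).$$

(b) *We have $|G(x+u)-G(x)-G'(x)u|_x^*\le15r^2$. Hence, if $r\le1/30$,*
$$\tfrac12r^2\le\langle G(x+u)-G(x),u\rangle\le\tfrac32r^2.\tag{3.3}$$

(c) *If $|g|_x^*\le1/60$, then $G(x+w)=G(x)+g$ for some $w$ with $|w|_x\le2|g|_x^*$. Moreover, $G$ is a bijection from $\operatorname{dom}h$ onto $\mathbf E$.*

*Proof.* (a) If $|w|_x<1$, then $\|w\|_x<1$ and $\|w\|<\nu^{-1/2}$. By (3.1), $M\|w\|<1$ and $\mu L\|w\|^s\le\nu$. Apply (A.3) to $w=u/\theta$ and let $\theta\downarrow r$. Together with Proposition 2.1(a), this gives, for any $r<1$,
$$\mu S(x+u)+\nu I\succeq(1-r)(\mu S(x)+\nu I),\qquad|\cdot|_{x+u}\ge(1-r)|\cdot|_x.\tag{3.4}$$

Let $\varphi(\theta):=\theta|u|_{x+\theta u}$ for $\theta\in[0,1]$. Whenever $\varphi(\theta)<1$, applying (3.4) at $x+\theta u$ with displacement $-\theta u$ gives $(1-\varphi(\theta))\varphi(\theta)\le\theta r<1/4$. The continuous function $\varphi$ starts at $0$, so it never reaches $1/2$. Hence $\varphi(1)\le2r$. Applying (3.4) at $x+u$ with displacement $-u$ gives the remaining inequalities.

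(b) Let $U=\{y:|y-x|_x<1/8\}$. For $y\in U$ and $y'\to y$, part (a) at $y$ gives
$$|\langle(P(y')-P(y))b,w\rangle|\le(4+o(1))|y'-y|_y|b|_y|w|_y.$$
Since $|\cdot|_y\le\frac43|\cdot|_x$ and $4(4/3)^3<10$, Lemma 2.2 applies on $U$ with the norm $|\cdot|_x$ and $\lambda=10$. Integrating its conclusion proves (b).

(c) On the sphere $|w|_x=2|g|_x^*$, inequality (3.3) gives $\langle G(x+w)-G(x)-g,w\rangle\ge0$. Brouwer's theorem then yields a solution in the enclosed ball. Thus the range of $G$ contains the Euclidean ball of radius $\sqrt\nu/60$ about each of its points, so it equals $\mathbf E$. Strong monotonicity makes $G$ injective. ∎

Let $\bar x$ be the zero of $G$. At $y\in\operatorname{dom}h$, the Newton direction and decrement are
$$d:=-G'(y)^{-1}G(y),\qquad\lambda:=|d|_y=(-\langle G(y),d\rangle)^{1/2}.$$

**Proposition 3.3.** (a) *If $y\in\operatorname{dom}h$ and $\lambda\le1/40$, then $x^+:=y+d\in\operatorname{dom}h$ and*
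$$|G(x^+)|_{x^+}^*\le20\lambda^2,\qquad|x^+-\bar x|_{\bar x}\le54\lambda^2.$$

(b) *If $|y-\bar x|_{\bar x}\le1/40$, then $y\in\operatorname{dom}h$ and $\lambda\le2|y-\bar x|_{\bar x}$.*

*Proof.* Each change of base point below costs a factor of at most $4/3$, by Lemma 3.2(a).

(a) Lemma 3.2(b) gives $|G(x^+)|_y^*\le15\lambda^2$, and hence the first bound. Lemma 3.2(c) at $x^+$ then gives $|\bar x-x^+|_{x^+}\le40\lambda^2$, and hence the second.

(b) Let $u=\bar x-y$, so that $|u|_y\le\frac43|u|_{\bar x}\le1/30$. Since $|w|_y\le|G'(y)w|_y^*$ for every $w$,
$$|u-d|_y\le|G(y)+G'(y)u|_y^*\le15|u|_y^2\le|u|_y/2.$$
Thus $\lambda\le\frac32|u|_y\le2|u|_{\bar x}$. ∎

## 4. The anchored proximal barrier method

This section presents the anchored proximal interior-point (AP-IP) method. Subsection 4.1 states it, subsection 4.2 studies the path it follows, and subsection 4.3 analyzes its predictor. Subsection 4.4 derives its iteration-complexity.

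**4.1. The method.** Given $\mu,\alpha>0$, we always set
$$\nu:=4\sqrt{\eta+1}\,\alpha+M^2+(\mu L)^{1/q},\qquad K:=\frac\nu\alpha,\qquad R:=\frac K{\sqrt\alpha},\qquad\sigma:=\frac\alpha\mu.\tag{4.1}$$
Then (3.1) holds and $K\ge4\sqrt{\eta+1}$.

The parameters depend on a time $t$. A subscript $k$ on a parameter denotes its value at $t=k$, and the interval $[k,k+1]$ is called *stage $k$*. A point $x_k$ and two rates $m_k,a_k$ determine the parameters on this stage by
$$\mu(t)=\mu_ke^{m_k(t-k)},\qquad\alpha(t)=\alpha_ke^{a_k(t-k)},\qquad z(t)=z_k+(t-k)(x_k-z_k).\tag{4.2}$$
For $t\le0$, all parameters keep their values at $t=0$. We write $G_t$ for the map (3.2) at time $t$, $x(t)$ for its zero, and $|\cdot|_t$ for its local norm at $x(t)$.

The AP-IP method is as follows.

**(0)** Take $\bar\rho,\bar\varepsilon>0$, a number $\alpha_0>0$ with $\alpha_0\ge M^2$, and $x_0\in\operatorname{dom}h$ such that
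$$\nabla h(x_0)+\alpha_0(x_0-\bar z)=0.\tag{4.3}$$
Define
$$r_0:=\alpha_0^{-1/2},\qquad\Gamma:=\bar\rho+\|F(x_0)\|+r_0\|F'(x_0)\|+Lr_0^{s+1},\qquad\mu_0:=\frac\delta{r_0\Gamma}.\tag{4.4}$$
Set $z_0=\hat x=\hat x^-=x_0$, $k=t=0$, and $\ell=\ell^-=1$.

**(1)** If $\sigma_kR_k\le\bar\rho/2$ and $\mu_k\ge2(\eta+1)/\bar\varepsilon$, go to step 5. Otherwise put $c_k:=\delta/K_k$ and use the first applicable line of
$$(m_k,a_k)=\begin{cases}(c_k,c_k)&\text{if }\sigma_kR_k\le\bar\rho/2&\text{(type C)},\\(c_k,c_k/q)&\text{if }\|x_k-\bar z\|\le R_k&\text{(type A)},\\(-c_k,-c_k)&\text{otherwise}&\text{(type B)}.\end{cases}$$

**(2)** Set $y=\hat x+(\ell/\ell^-)(\hat x-\hat x^-)$. If $y\in\operatorname{dom}h$, compute the Newton direction $d$ of $G_{t+\ell}$ at $y$.

**(3.a)** *Rejection.* If $y\notin\operatorname{dom}h$ or $-\langle G_{t+\ell}(y),d\rangle>\delta$, halve $\ell$ and go to step 2.

**(3.b)** *Acceptance.* Otherwise set $(\hat x^-,\hat x,\ell^-,t)\leftarrow(\hat x,y+d,\ell,t+\ell)$. If now $\ell<1$ and $t/(2\ell)$ is an integer, double $\ell$.

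**(4)** If $t<k+1$, go to step 2. Otherwise set $k\leftarrow k+1$ and $x_k=\hat x$, and go to step 1.

**(5)** Compute $u=(\nabla^2h(\hat x)+\nu_kI)^{-1}G_k(\hat x)$. If $\langle G_k(\hat x),u\rangle>1/16$, replace $\hat x$ by its Newton iterate for $G_k$ and repeat this step. Otherwise output
$$x=\hat x,\qquad v=F(x)+\frac{\nabla h(x)-\nabla^2h(x)u}{\mu_k},\qquad\varepsilon=\frac{2(\eta+1)}{\mu_k}.$$

**end**

Some comments may help to read the method. First, an *iteration* is one execution of step 2 or step 5. It evaluates $F,F',\nabla h,\nabla^2h$ at no more than one point, which lies in $\operatorname{dom}h$. It solves at most one linear system in step 2 and at most two in step 5.

Second, (4.3) is also the starting condition of the Phase I procedure in [11]. One may instead choose any $x_0\in\operatorname{dom}h$ and define $\bar z$ by (4.3). No separate Phase I is needed.

Third, $z_{k+1}=x_k$. Hence a stage is an inexact proximal step for the operator
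$$\Phi_t(x):=F(x)+\nabla h(x)/\mu(t)+\sigma(t)(x-\bar z).$$
The quantity $R$ is a running guess for the unknown $d_0$. Type A stages reduce the anchor weight $\sigma$, type B stages enlarge the guess, and type C stages reduce the complementarity error.

Fourth, $\ell$ is a power of $1/2$ and $t$ is always a multiple of $\ell$, so no step passes over an integer. Also $\ell\le2\ell^-$.

Fifth, $|G_0(x_0)|_{x_0}^*\le\mu_0r_0\|F(x_0)\|\le\delta$. Lemma 3.2 and Proposition 3.3(a) therefore show that, at each execution of step 2,
$$|\hat x-x(t)|_t\le54\delta,\qquad|\hat x^--x(t-\ell^-)|_{t-\ell^-}\le54\delta.\tag{4.5}$$

**4.2. Properties of the path.**

**Definition 4.1.** A sequence $(x_k,m_k,a_k)_{k\ge0}$, started as in step 0, defines an *admissible path* through (4.2) if, for every $k\ge0$:

(i) $|m_k|,|a_k|\le\delta/K_k$;

(ii) $m_k=a_k$ unless $\|x_k-\bar z\|\le R_k$;

(iii) $|x_k-x(k)|_k\le54\delta$.

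Any finite number of stages begun by the method extends to an admissible path: for later indices $j$, take $m_j=a_j=0$ and $x_j=x(j)$.

Fix an admissible path. On stage $k$, write $m=m_k$, $a=a_k$, and $n=\dot\nu/\nu$. By (4.1), $|n|\le\delta/K_k$. Thus $K_{k+1}\ge K_k-2\delta$. Moreover, on an interval of length at most $3$, each of $\mu,\alpha,\nu,K,R,\sigma$ has relative variation at most $C\delta/K$. We omit their time arguments in estimates where this variation only affects constants.

Put $p(t):=x(t)-z(t)$ and $w_k:=x_k-z_k$. The path satisfies
$$\mu F(x)+\nabla h(x)+\alpha(x-\bar z+Kp)=0.\tag{4.6}$$
By the implicit function theorem, $x(t)$ is $C^1$ on each stage, and there $\dot x=\dot p+w_k$. Differentiating (4.6) and subtracting $m$ times (4.6) gives
$$(\mu F'(x)+\nabla^2h(x)+\alpha I)\dot x+\nu\dot p=f,\tag{4.7}$$
where
$$f:=m\nabla h(x)+(m-a)\alpha(x-\bar z)+(m-n)\nu p.$$
Define $\omega(t)\ge0$ and $A_k$ by
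$$\omega^2:=\mu\langle S(x)\dot x,\dot x\rangle+\|\dot x\|_x^2+\alpha\|\dot x\|^2+\nu\|\dot p\|^2,\qquad A_k:=\int_k^{k+1}\omega^2\,dt.$$
The large weight $\nu$ multiplies $\|\dot p\|^2$ rather than $\|\dot x\|^2$. For this reason $\omega$ can be much smaller than the speed $|\dot x|_t$.

**Proposition 4.2.** *Every admissible path has the following properties.*

(a) *$A_k\lesssim\delta^2K_k$, and $\sum_{k=0}^{N-1}A_k\lesssim\delta^2N$ for all $N\ge1$.*

(b) *$K\|p(t)\|\lesssim\delta R$, and $\|x(t')-x(t)\|\lesssim\delta R$ if $|t'-t|\le3$.*

(c) *If $\|x_k-\bar z\|>R_k$, then $R_k<4d_0$.*

*Proof.* Fix $k\ge0$. Let $V_k:=\nu_k\|p(k)\|^2$ and $e_k:=x_k-x(k)=w_k-p(k)$, so that $\sqrt{\nu_k}\|e_k\|\le54\delta$. Since $w_k=\dot x-\dot p$ and $\alpha\le\nu$, we have $\alpha\|w_k\|^2\le2\omega^2$. Also $\nu\|p(t)-p(k)\|^2\lesssim A_k$ on stage $k$. Hence
$$\alpha\|p(t)\|^2\le C_1(A_k+\delta^2)\qquad\forall t\in[k,k+1],\tag{4.8}$$
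with an absolute $C_1\ge1$.

If $m\ne a$, conditions (ii) and (iii) give $\sqrt\alpha\|x(t)-\bar z\|\lesssim K+\sqrt{A_k}$. We bound the three terms of $f$ using $\sqrt\eta\le K$, this estimate, and (4.8), respectively. The result is
$$|\langle f,\dot x\rangle|\lesssim\delta(1+\sqrt{A_k})\,\omega.$$
Pairing (4.7) with $\dot x$ gives $\omega^2=-\nu\langle\dot p,w_k\rangle+\langle f,\dot x\rangle$. Since $|\nu-\nu_k|\lesssim\delta\alpha$, replacing $\nu$ by $\nu_k$ on the right costs at most $C\delta\omega^2$. With $b:=p(k+1)-p(k)$, integration yields
$$A_k\le-\nu_k\langle b,p(k)\rangle-\nu_k\langle b,e_k\rangle+C\delta(\sqrt{A_k}+A_k).$$

Now use the identity $-2\langle b,p(k)\rangle=\|p(k)\|^2-\|p(k+1)\|^2+\|b\|^2$ and the bound $\nu_k\|b\|^2\le(1+C\delta)A_k$. By (4.8), $V_{k+1}$ exceeds $\nu_k\|p(k+1)\|^2$ by at most $C\delta(A_k+\delta^2)$. Therefore
$$A_k\le\tfrac12(V_k-V_{k+1})+\tfrac12A_k+C(\delta\sqrt{A_k}+\delta A_k+\delta^2).$$
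For small $\delta$, Young's inequality turns this into
$$V_{k+1}+\tfrac12A_k\le V_k+C_2\delta^2\tag{4.9}$$
with an absolute $C_2$. Since $V_0\le(54\delta)^2$, summing (4.9) proves the second claim of (a).

By (4.8), $A_k\ge V_k/(C_1K_k)-\delta^2$. Let $C_3:=\max\{54^2,4C_1(C_2+1)\}$. If $V_k\le C_3\delta^2K_k$ and $\delta\le1/(8C_1)$, then
$$V_{k+1}\le\Big(1-\frac1{2C_1K_k}\Big)V_k+(C_2+1)\delta^2\le C_3\delta^2\Big(K_k-\frac1{4C_1}\Big)\le C_3\delta^2K_{k+1}.$$
By induction, $V_k\lesssim\delta^2K_k$ for all $k$, and (4.9) completes the proof of (a). It follows that $\nu\|p(t)\|^2\lesssim\delta^2K$ and, for $|t'-t|\le3$, that $\alpha\|x(t')-x(t)\|^2\lesssim\delta^2K$. These bounds imply (b).

For (c), let $x=x(k)$ and $x^*\in X^*$. Monotonicity gives $\langle F(x),x-x^*\rangle\ge0$. By (4.6) and Proposition 2.1(c),
$$\langle x-\bar z+Kp,x-x^*\rangle\le\eta/\alpha\le R^2/16.$$
Hence $\|x-x^*\|\le\|\bar z-x^*\|+K\|p\|+R/4$. Using (b) and taking the infimum over $x^*$, we obtain $\|x_k-\bar z\|\le2d_0+R_k/2$ for small $\delta$. This proves (c). ∎

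**4.3. Accuracy of the secant predictor.** Let $\mathcal A$ be the measure on $\mathbb R$ with density $\omega^2+\delta^2$ and with an additional atom of mass $\nu_k\|w_k-w_{k-1}\|^2$ at each integer $k\ge1$. The atoms record the jumps of $\dot z$. There is no jump at $0$, because $w_0=0$.

Since $w_k=p(k)+e_k$, the atom at $k$ has mass at most $C(A_{k-1}+\delta^2)$. Proposition 4.2(a) gives
$$\mathcal A[-2,N+4]\lesssim\delta^2N\qquad\forall N\ge1.\tag{4.10}$$
If $J$ is a closed interval with $0<|J|\le2$ and $\bar w$ is the mean of $\dot x$ on $J$, then
$$\nu\int_J\|\dot x-\bar w\|^2\,dt\lesssim\mathcal A(J).\tag{4.11}$$
Indeed, $\dot x=\dot p+\dot z$ shows that (4.11) holds with a value of $\dot z$ on $J$ in place of $\bar w$, and the mean minimizes the integral.

For $|u|_t\le1/30$, define
$$g(t):=\Phi_t(x(t))=-\frac{\nu(t)}{\mu(t)}p(t),$$
$$T_t(u):=\mu(t)\big[\Phi_t(x(t)+u)-g(t)\big]=G_t(x(t)+u)-\nu(t)u.$$
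Monotonicity of $\Phi_t$ and (3.3) give $0\le\langle T_t(u),u\rangle\le\frac32|u|_t^2$. The next lemma relates the maps $T_t$ at two different times.

**Lemma 4.3.** *Let $t,t'$ be the endpoints, in either order, of a closed interval $J$ with $0<|J|\le1$. Let $\Delta:=x(t')-x(t)$, and suppose that $|u|_t,|u'|_{t'}\le1/30$. Then*
$$\langle T_t(u),\Delta+u'\rangle+\frac{\mu(t)}{\mu(t')}\langle T_{t'}(u'),u-\Delta\rangle\lesssim\delta^2+|J|\mathcal A(J)+|u|_t^2+|u'|_{t'}^2.\tag{4.12}$$

*Proof.* By Definition 4.1 and Proposition 4.2(b), either $\sigma$ is constant on $J$, or $\|x(\cdot)-\bar z\|\lesssim R$ throughout $J$. We use this alternative twice.

Let $y=x(t)+u$, $y'=x(t')+u'$, and $r=\|y-y'\|_y$. Proposition 2.1(b) gives
$$\mu(t')\langle\Phi_{t'}(y)-\Phi_{t'}(y'),y-y'\rangle\ge\frac{r^2}{1+r}+\alpha(t')\|y-y'\|^2.$$
The parameters have relative variation at most $C\delta/K$ on $J$, so
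$$\mu(t')\,|\langle\Phi_t(y)-\Phi_{t'}(y),y-y'\rangle|\lesssim\frac\delta K\big(\sqrt\eta\,r+\alpha R\|y-y'\|\big)\lesssim\delta r+\delta\sqrt\alpha\|y-y'\|.$$
Since $r^2/(1+r)\ge\frac12\min\{r^2,r\}$, these two bounds imply, for small $\delta$,
$$\mu(t)\langle\Phi_{t'}(y')-\Phi_t(y),y'-y\rangle\ge-C\delta^2.\tag{4.13}$$

Next, the definition of $g$ and (4.7) give
$$\mu\dot g=-\nu\dot p+(m-n)\nu p=(\mu F'+\nabla^2h+\alpha I)\dot x-m\nabla h-(m-a)\alpha(x-\bar z).$$
The first expression and Proposition 4.2(b) yield $\mu\|\dot g\|\lesssim\sqrt\nu(\omega+\delta)$. The second yields $\mu\langle\dot g,\dot x\rangle\lesssim\omega^2+\delta^2$. Let $D:=g(t')-g(t)$. By the Cauchy–Schwarz inequality and (4.11),
$$\mu\|D\|\lesssim\sqrt{\nu|J|\mathcal A(J)},$$
$$\mu(t)\langle D,\Delta\rangle=\mu(t)|J|\int_J\big(\langle\dot g,\dot x\rangle+\langle\dot g,\bar w-\dot x\rangle\big)\lesssim|J|\mathcal A(J).$$

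Finally, substitute
$$\Phi_{t'}(y')-\Phi_t(y)=\frac{T_{t'}(u')}{\mu(t')}-\frac{T_t(u)}{\mu(t)}+D,\qquad y'-y=\Delta+u'-u$$
into (4.13). This bounds the left side of (4.12) by
$$C\delta^2+\mu(t)\langle D,\Delta+u'-u\rangle+\langle T_t(u),u\rangle+\frac{\mu(t)}{\mu(t')}\langle T_{t'}(u'),u'\rangle.$$
The estimates for $D$, together with $\sqrt\nu\|u'-u\|\lesssim|u|_t+|u'|_{t'}$, finish the proof. ∎

The following proposition bounds second differences of the path in the local norm and compares local norms at different times. Its bounds involve neither the distance between the points nor $\|F'\|$.

**Proposition 4.4.** (a) *Let $\ell_1,\ell_2\in(0,1]$, and put*
$$\zeta:=\frac{\ell_2x(t-\ell_1)+\ell_1x(t+\ell_2)}{\ell_1+\ell_2}-x(t),\qquad E:=\delta^2+\min\{\ell_1,\ell_2\}\,\mathcal A[t-\ell_1,t+\ell_2].$$
*Then $|\zeta|_t\lesssim\sqrt E+E$.*

(b) *Let $\ell\in(0,1]$ and $E':=1+\ell\,\mathcal A[t-\ell,t+2\ell]$. Then, for every $b\in\mathbf E$,*
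$$|b|_{t+\ell}\lesssim E'|b|_t,\qquad|b|_t\lesssim E'|b|_{t+\ell}.$$

*Proof.* (a) Apply (4.12) with $u'=0$, once for $t'=t-\ell_1$ and once for $t'=t+\ell_2$. Averaging with the weights that define $\zeta$ gives
$$\langle T_t(u),\zeta\rangle\lesssim E+|u|_t^2\qquad\text{if }|u|_t\le1/30.\tag{4.14}$$
With $\bar w$ the mean of $\dot x$ on $[t-\ell_1,t+\ell_2]$, we have
$$(\ell_1+\ell_2)\zeta=\ell_1\int_t^{t+\ell_2}(\dot x-\bar w)-\ell_2\int_{t-\ell_1}^t(\dot x-\bar w).$$
Hence $\nu\|\zeta\|^2\lesssim E$ by (4.11). Adding $\nu(t)\langle u,\zeta\rangle$ to (4.14) gives
$$\langle G_t(x(t)+u),\zeta\rangle\lesssim E+|u|_t^2.$$
Let $r=\min\{\sqrt E,1/60\}$. By Lemma 3.2(c), there is $u$ with $|u|_t\le2r$ for which the left side equals $r|\zeta|_t$. Thus $|\zeta|_t\lesssim E/r+r$, which proves (a).

(b) Let $t'=t+\ell$ and $\Delta=x(t')-x(t)$. Take $\zeta$ from (a) with $\ell_1=\ell_2=\ell$, so that $-\Delta=x(t-\ell)-x(t)-2\zeta$. For $|u|_t\le1/30$,
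$$-\langle T_t(u),\Delta\rangle=\langle T_t(u),x(t-\ell)-x(t)\rangle+2\langle T_t(-u),\zeta\rangle-2\langle T_t(u)+T_t(-u),\zeta\rangle.$$
The first term on the right is at most $CE'$ by (4.12) with $u'=0$, and so is the second by (4.14). The third is at most $CE'$ by (a), because Lemma 3.2(b) gives $|T_t(u)+T_t(-u)|_t^*\le30|u|_t^2$. Hence $-\langle T_t(u),\Delta\rangle\lesssim E'$.

The same argument at $t'$, using $x(t'+\ell)$, gives $\langle T_{t'}(u'),\Delta\rangle\lesssim E'$ for $|u'|_{t'}\le1/30$. Inserting both bounds into (4.12), we obtain
$$\langle T_t(u),u'\rangle+\frac{\mu(t)}{\mu(t')}\langle T_{t'}(u'),u\rangle\lesssim E'.$$

For $b\ne0$, choose $u=b/(30|b|_t)$ and $u'=b/(30|b|_{t'})$. These vectors are positive multiples of each other, so both terms on the left are nonnegative. Also $\nu\langle u,u'\rangle\lesssim1$. By (3.3),
$$\frac1{1800}\frac{|b|_{t'}}{|b|_t}\le\langle G_{t'}(x(t')+u'),u\rangle=\langle T_{t'}(u'),u\rangle+\nu(t')\langle u',u\rangle\lesssim E'.$$
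The reverse inequality follows in the same way from the term $\langle T_t(u),u'\rangle$. ∎

We can now show that a stage costs a bounded number of iterations on average.

**Proposition 4.5.** *Every stage begun by the method is completed. The first $N\ge1$ stages contain $\mathcal O(N)$ iterations.*

*Proof.* Suppose that stages $0,\dots,N-1$ have been begun, and extend them to an admissible path. Consider an execution of step 2 in these stages, and let $W:=\mathcal A[t-2\ell^-,t+4\ell^-]$. We claim that the step is accepted if $\ell W\le\delta^2$.

Put $\theta=\ell/\ell^-\le2$, and take $\zeta$ from Proposition 4.4(a) with $(\ell_1,\ell_2)=(\ell^-,\ell)$. Then
$$y-x(t+\ell)=-(1+\theta)\zeta+(1+\theta)(\hat x-x(t))-\theta\big(\hat x^--x(t-\ell^-)\big).$$
If $\ell W\le\delta^2$, then $|\zeta|_t\lesssim\delta$. By (4.5) and Proposition 4.4(b),
$$\theta\,|\hat x^--x(t-\ell^-)|_t\lesssim\theta(1+\ell^-W)\delta=(\theta+\ell W)\delta\lesssim\delta.$$
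Thus $|y-x(t+\ell)|_t\lesssim\delta$. Another use of Proposition 4.4(b) gives $|y-x(t+\ell)|_{t+\ell}\lesssim\delta$. For small $\delta$, Proposition 3.3(b) shows that $y\in\operatorname{dom}h$ and that the squared decrement is at most $C\delta^2\le\delta$. This proves the claim.

While $t$ stays fixed, so do $\ell^-$ and $W$. The rejected values of $\ell$ are distinct powers of $1/2$, are at most $2\ell^-$, and satisfy $1<\ell W/\delta^2$. Summing over them shows that there are at most $4\ell^-W/\delta^2$ rejections at this $t$.

The visited times that share a value of $\ell^-$ are distinct multiples of $\ell^-$. Their intervals $[t-2\ell^-,t+4\ell^-]$ therefore cover each point at most seven times. Summing over $\ell^-=1,\frac12,\frac14,\dots$ bounds the total number of rejections by
$$56\,\mathcal A[-2,N+4]/\delta^2,$$
which is $\mathcal O(N)$ by (4.10).

It remains to count acceptances. At most $N$ of them have $\ell=1$. An acceptance with $\ell<1$ either doubles $\ell$, or is followed by a rejection or by an acceptance that doubles $\ell$. Since $\ell$ starts at $1$ and never exceeds $1$, there are no more doublings than rejections. The total count is thus $\mathcal O(N)$. In particular it is finite, so stage $N-1$ is completed. ∎

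**4.4. Iteration-complexity analysis of the AP-IP method.** With $r_0$ and $\Gamma$ as in (4.4), define
$$\Lambda:=\log\frac{(\eta+2)(r_0+d_0)\Gamma}{\min\{r_0\bar\rho,\bar\varepsilon\}},\qquad Q:=\Big(\frac{Ld_0^{s+1}}{\bar\rho}\Big)^\gamma,\tag{4.15}$$
$$\bar N:=\big(\sqrt{\eta+1}+(Md_0)^{2/3}\big)\Lambda+sQ.$$
Since $\Gamma\ge\bar\rho$, we have $\Lambda\ge\log2$.

**Lemma 4.6.** *The method reaches step 5 after $N=\mathcal O(\bar N)$ stages, and $K_k=\mathcal O(\bar N)$ for all $k\le N$.*

*Proof.* Write $K=4\sqrt{\eta+1}+M^2/\alpha+\xi$, where $\xi:=(\mu L)^{1/q}/\alpha$, and let $\beta:=1-1/q\in[1/3,1)$. The three types of stage act as follows.

| Type | $\sigma_{k+1}/\sigma_k$ | $\xi_{k+1}/\xi_k$ | $\log(R_{k+1}/R_k)$ |
|---|---|---|---|
| A | $e^{-\beta c_k}$ | $1$ | in $[-3c_k/2,\,0]$ |
| B | $1$ | $e^{\beta c_k}$ | in $[c_k/2,\,3c_k/2]$ |
| C | $1$ | $e^{-\beta c_k}$ | in $[-3c_k/2,\,0]$ |

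In particular, once a stage has type C, so do all later ones.

By Proposition 4.2(c), a type B stage starts with $R_k<4d_0$. Hence $R_k\le5d_0$ from the first such stage onward. Until that stage, $\alpha$ does not decrease and $\xi$ does not increase, so step 0 gives $K_k\le4\sqrt{\eta+1}+2$. In all cases,
$$R_k\le\bar R:=6\sqrt{\eta+1}\,(r_0+d_0).$$

All sums below run over an arbitrary finite initial run of stages. The number of these stages is $\delta^{-1}\sum_kc_kK_k$.

We first bound $\sum_kc_k$. Stages of types A and B have $\sigma_k>\bar\rho/(2\bar R)$, while $\sigma_0=\Gamma/(\delta r_0)$. Thus $\sum_{\rm A}c_k=\mathcal O(\Lambda)$. The last column of the table, applied before the first type C stage, gives
$$\tfrac12\sum_{\rm B}c_k\le\tfrac32\sum_{\rm A}c_k+\log(\bar R/R_0)=\mathcal O(\Lambda).$$
A type C stage multiplies $\mu$ by $e^{c_k}$ and starts with
$$\frac{2(\eta+1)}{\bar\varepsilon}>\mu_k=\frac{K_k^2}{\sigma_kR_k^2}\ge\frac{32(\eta+1)}{\bar\rho\bar R}.$$
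Hence $\sum_{\rm C}c_k=\mathcal O(\Lambda)$ as well. If no stage has type B, the lemma follows.

Now consider the indices from the first type B stage onward. By (4.1),
$$(M^2/\alpha)^3\le M^2K^2/\alpha=M^2R^2,\qquad\xi^{q+s}\le\xi^qK^s=LR^s/\sigma.$$
Since $R_k\le5d_0$, we get
$$M^2/\alpha_k\le(5Md_0)^{2/3},\qquad\xi_k\le\bar\xi_k:=\big(L(5d_0)^s/\sigma_k\big)^\gamma.$$
At stages of types A and B we have $\sigma_k>\bar\rho/(10d_0)$. One stage changes $\sigma$ by a factor less than $2$, and type C stages leave it unchanged. Hence $\bar\xi_k\lesssim Q$ for all these indices, which proves the bound on $K_k$.

It remains to bound $\sum c_k\xi_k$ over these indices. From the table,
$$c_k\xi_k\le\begin{cases}(3/\gamma)(\bar\xi_{k+1}-\bar\xi_k)&\text{for type A},\\3(\xi_{k+1}-\xi_k)&\text{for type B},\\4(\xi_k-\xi_{k+1})&\text{for type C}.\end{cases}$$
Each of the three sums telescopes, because $\bar\xi$ is constant on type B stages, $\xi$ is constant on type A stages, and the type C stages come last. Their total is $\mathcal O(sQ)$. Therefore $\sum_kc_kK_k=\mathcal O(\bar N)$. ∎

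The next theorem is the main result of the paper.

**Theorem 4.7.** *Assume* (A.1)–(A.4), *and let $\delta$ be a sufficiently small absolute constant. Given $\eta,s,L,M$ and the input of step 0, the AP-IP method outputs a triple satisfying* (1.2) *after*
$$\mathcal O\left(\Big(\sqrt{\eta+1}+(Md_0)^{2/3}\Big)\Lambda+s\Big(\frac{Ld_0^{s+1}}{\bar\rho}\Big)^{2/(3s+2)}\right)$$
*iterations, where $\Lambda$ is defined in* (4.15).

*Proof.* By Proposition 4.5 and Lemma 4.6, step 5 is reached at some time $N$ after $\mathcal O(\bar N)$ iterations. We bound the cost of step 5 and then verify (1.2).

By Proposition 3.3, a Newton step replaces an error $e=|\hat x-x(N)|_N\le54\delta$ by one of at most $216e^2$. For small $\delta$, the error thus stays below $54\delta$, and after $j\ge1$ steps $|G_N(\hat x)|_{\hat x}^*\le2^{-2^j}$. Comparing $P(\hat x)$ with $\nabla^2h(\hat x)+\nu_NI$ gives
$$\langle G_N(\hat x),u\rangle\le\big(2+\mu_N\|S(\hat x)\|/\nu_N\big)\big(|G_N(\hat x)|_{\hat x}^*\big)^2.$$

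To bound the first factor, let $B(t):=\log(1+\mu(t)\|S(x(t))\|/\nu(t))$. By (4.4) and Lemma 3.2(a), $B(0)\lesssim1$. The same lemma shows that the upper right derivative of the continuous function $B$ is at most
$$2|\dot x|_t+1\le2\sqrt{1+K}\,\omega+1.$$
Proposition 4.2(a) then gives $B(N)\lesssim1+N\max_kK_k=\mathcal O(\bar N^2)$. Replacing $x(N)$ by $\hat x$ increases $B(N)$ by at most a constant. Hence step 5 is executed $\mathcal O(\log(2+\bar N))$ times.

At termination, $\|u\|_x^2+\nu_N\|u\|^2\le1/16$. Proposition 2.1(d) gives the inclusion in (1.2), and the test in step 1 gives $\varepsilon\le\bar\varepsilon$. Moreover,
$$v=\sigma_N\big[K_Nu-K_N(x-z_N)-(x-\bar z)\big].\tag{4.16}$$

Let $j$ be the first index with $\sigma_jR_j\le\bar\rho/2$. Then $\sigma_N=\sigma_j$ and $R_N\le R_j$. Since $\sigma_0R_0=K_0\Gamma/\delta>\bar\rho$, we have $j\ge1$. Stage $j-1$ has type A, because type B stages increase $\sigma R$. By Proposition 4.2(b),
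$$\|x(j)-\bar z\|\le(1+C\delta)R_j.$$
Divide (4.6) by $\alpha$, subtract the equations at times $N$ and $j$, and pair the result with $b:=x(N)-x(j)$. Monotonicity of $F$ and Propositions 2.1(c) and 4.2(b) give
$$\|b\|^2\le\frac\eta{\alpha_N}+\frac\eta{\alpha_j}+C\delta R_j\|b\|\le\frac{R_j^2}8+C\delta R_j\|b\|.$$
Thus $\|b\|\le R_j/2$ for small $\delta$. Finally, $K_N\|u\|\le R_j/8$, while $K_N\|x-x(N)\|$ and $K_N\|p(N)\|$ are at most $C\delta R_j$. Therefore (4.16) yields
$$\|v\|\le\Big(\frac{13}8+C\delta\Big)\sigma_jR_j\le\bar\rho.\qquad∎$$

Combining the theorem with Proposition 3.1 gives the following bounds.

**Corollary 4.8.** *Assume* (A.1), (A.2), *and* (A.4). *When run with the constants from Proposition 3.1, the method attains* (1.2) *with the following numbers of linear systems and of evaluations of $F$ and $F'$.*

(a) *If $F''$ is $H$-Lipschitz on $\operatorname{dom}h$: $\ \mathcal O\big(\sqrt{\eta+1}\,\Lambda+(Hd_0^3/\bar\rho)^{1/4}\big)$.*

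(b) *If $F'$ is $L$-Lipschitz on $\operatorname{dom}h$: $\ \mathcal O\big(\sqrt{\eta+1}\,\Lambda+(Ld_0^2/\bar\rho)^{2/5}\big)$.*

(c) *If $F$ is quasi-self-concordant with constant $M$: $\ \mathcal O\big((\sqrt{\eta+1}+(Md_0)^{2/3})\Lambda\big)$.*

Let us compare these bounds with earlier ones. The hypotheses of [11, Theorem 5.2] imply those of (b). Relative to both bounds of that theorem, the exponent of $1/\bar\rho$ is smaller, $\bar\varepsilon$ enters only through a logarithm, and no power of $\eta$ multiplies a power of a tolerance. The guarantee also holds for the stronger, pointwise criterion. For $X=\mathbf E$ and $h=0$, part (a) gives $\|F(x)\|\le\bar\rho$ with $\mathcal O(\Lambda+(Hd_0^3/\bar\rho)^{1/4})$ linear systems, whereas the logarithm in [3, Theorem 4.1] multiplies the main term.

For $s>2$, condition (A.3) is structural and does not follow from smoothness. For example, $F(x)=x^3$ on $\mathbb R$ violates it near the origin.

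## 5. A lower bound

This section shows that the last term in Theorem 4.7 has the right order for every $s\ge1$. For $s=1$ and $s=2$, this already follows from the lower bounds of [9] and Proposition 3.1. The proof uses a chain with flat gates and a resisting oracle, following the approach of [9, 19]. What we add is a choice of gate for which (A.3) holds with any given $s$. We make no optimality claim for the term containing $\Lambda$.

**Proposition 5.1.** *Let $s\ge1$, $L,D>0$, and let $n\ge1$ be an integer. Take $X=\mathbf E=\mathbb R^{2n}$, $h=0$, and $\bar z=0$. Consider a deterministic method that evaluates $F$ and $F'$ at $n-1$ points and then returns a point $x$. There is a map satisfying* (A.2)–(A.4), *with $M=0$ and $d_0\le D$, for which*
$$\|F(x)\|\ge\frac{LD^{s+1}}{3^{s+2}(6s)^s\,n^{(3s+2)/2}}.$$

*Proof.* Let $a(\tau):=\min\{1,\max\{|\tau|-1,0\}\}$, and define
$$\chi:=\frac{a^s}{a^s+(1-a)^s},\qquad\phi(\tau):=\int_0^\tau\chi.$$
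Then $\phi=0$ on $[-1,1]$, $|\phi(\tau)|\le|\tau|$, and $|\phi(\tau)-\tau|\le2$. The function $(a^s+(1-a)^s)^{1/s}$ is $2$-Lipschitz and at least $1/2$. Hence $\chi^{1/s}$ and $(1-\chi)^{1/s}$ are $6$-Lipschitz.

For orthonormal $b_1,\dots,b_n$, write $x^i=\langle x,b_i\rangle$ and set
$$F_0(x):=x-3n\,b_1-\sum_{i<n}\phi(x^i)b_{i+1}.$$
Put $\pi_i(w):=\frac12((w^i)^2+(w^{i+1})^2)$. Then
$$\langle F_0'(x)w,w\rangle=\sum_{i<n}\Big[\frac{\chi(x^i)}2(w^i-w^{i+1})^2+(1-\chi(x^i))\pi_i(w)\Big]+\Big[\|w\|^2-\sum_{i<n}\pi_i(w)\Big].$$
All the quadratic forms here are positive semidefinite, so $F_0$ is monotone. Their sum without the coefficients $\chi$ and $1-\chi$ is at most $3\|w\|^2$. By Proposition 3.1(d), $F_0$ satisfies (A.3) with $M=0$ and $L_0=3(6s)^s$.

The zero of $F_0$ lies in the span of the $b_i$ and satisfies $x^1=3n$ and $x^{i+1}=\phi(x^i)$. Its norm is therefore at most $3n^{3/2}$. On the other hand, if $x^n=0$, then
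$$\sum_{i\le n}\langle F_0(x),b_i\rangle=\sum_{i<n}(x^i-\phi(x^i))-3n\le-n,$$
so $\|F_0(x)\|\ge\sqrt n$.

Let $r=D/(3n^{3/2})$ and $F(x):=(L/L_0)r^{s+1}F_0(x/r)$. This map satisfies (A.3) with constant $L$ and has $d_0\le D$. It obeys the stated lower bound wherever $x^n=0$.

It remains to choose the $b_i$. Let $y_1,\dots,y_{n-1}$ be the queries and $y_n$ the output. Once $y_j$ is known, choose a unit vector $b_j$ orthogonal to $y_1,\dots,y_j$ and $b_1,\dots,b_{j-1}$. This is possible in dimension $2n$. Since $\phi$ vanishes near $0$, the values of $F$ near $y_j$ depend only on $b_1,\dots,b_j$. All answers are thus consistent with the final map, and $\langle y_n,b_n\rangle=0$. ∎
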